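# A heap-free proof of Kuno's bound for minimum rank-two cost paths with a binary cost vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $n$ nodes and $m$ arcs, and a path cost $f$ that is rank-two monotonic with respect to two nonnegative vectors, one of them binary. Kuno proved that a cheapest path between two given nodes can be found with $O(nm+n^2\log n)$ operations and $O(n)$ evaluations of $f$. His bound rests on the Fibonacci heap implementation of Dijkstra's algorithm. We give a short proof that needs no heap, no potential function and no recurrence for distances. The only result taken without proof is linear-time selection.

**Key words:** Global optimization, low rank monotonicity, shortest path, Dijkstra's algorithm, selection.

## 1. Introduction

A rank-two monotonic function combines two linear objectives into one cost that is nondecreasing in each. Such functions are among the basic low rank structures of global optimization [13]. Minimizing one over the paths of a network is $\mathcal{NP}$-hard in general. When both objectives are nonnegative and one has binary coefficients, however, Kuno [14, Theorem 4.2] showed that $O(nm+n^2\log n)$ operations and $O(n)$ evaluations of the cost suffice.

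Kuno derives a recurrence for constrained distances and solves it through $n$ shortest path problems. A similar scheme is used for restricted shortest paths [11]. It can be shortened in a standard way by searching one layered network, whose nodes record the value of the second objective; see, e.g., [1]. In either form, the hard part of the time bound is left to the priority queue of Dijkstra's algorithm. A binary heap gives only $O((nm+n^2)\log n)$. To remove the logarithm from the first term, one calls on the Fibonacci heap [9] or a successor [4,10], together with its structural invariants and amortized analysis. The simpler selection-based heaps of Brodal et al. [3] leave a factor $\log\log n$. Kawarabayashi and Kohara [12] avoid heaps in the all-pairs problem on sparse networks, but they rely on searching from all nodes at once.

In this paper, we prove Kuno's theorem without a heap. The layered network consists of $n$ copies of the same arcs, so its arc lists can be sorted at negligible cost. With sorted lists, the next $k$ steps of Dijkstra's algorithm need the candidates of only $k$ of the nodes scanned so far. We select those nodes and split the $k$ steps into two halves, and the running time obeys the recurrence of merge sort.

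The ingredients have precedents. Sorted arc lists were used by Dantzig [5] and Spira [15]. Halving a sequence of operations, while shrinking the data to the length of the sequence, is Eppstein's technique for offline spanning tree problems [8]. Duan et al. [7] also run Dijkstra's algorithm recursively on a reduced frontier, in a much more elaborate way and for a different bound. Our contribution is the combination in Section 3, which we have not seen elsewhere.

Section 2 states the problem and reduces it to one shortest path tree. Section 3 computes such a tree from sorted arc lists, and Section 4 deduces the theorem. Section 5 comments on nonbinary vectors.

## 2. Minimum rank-two cost path problem

Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs, where $A\subseteq N\times N$. Let $s$ and $t$ be distinct nodes such that $t$ is reachable from $s$. Write $X$ for the set of vectors $x\geqslant 0$ in $R^m$ with

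$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=\begin{cases}1&\text{if } i=s,\\-1&\text{if } i=t,\\0&\text{otherwise.}\end{cases}\tag{2.1}$$

We are given a vector $c^1\geqslant 0$, a vector $c^2\in\{0,1\}^m$, and a real function $f$ such that, for $x,y\in X$,

$$c^1y\leqslant c^1x\ \text{ and }\ c^2y\leqslant c^2x\quad\text{imply}\quad f(y)\leqslant f(x).\tag{2.2}$$

The problem is

$$\text{minimize}\ \{f(x)\mid x\in X\cap Z^m\}.\tag{2.3}$$

These assumptions are in force throughout. The further hypotheses of [14], such as continuity of $f$ and linear independence of $c^1$ and $c^2$, will not be needed. We count each arithmetic operation, comparison and memory access as one operation.

The *layered network* $H$ has a node $(i,\lambda)$ for each $i\in N$ and each *level* $\lambda=0,\dots,n-1$. For each $(i,j)\in A$, it has an arc

$$(i,\lambda)\to(j,\lambda+c^2_{ij})\quad\text{of length } c^1_{ij}$$

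whenever both ends exist. We call this arc a *copy* of $(i,j)$. Thus $H$ has $n^2$ nodes and at most $nm$ arcs.

Let $T$ be a shortest path tree of $H$ with root $r=(s,0)$, spanning the nodes reachable from $r$. If $(t,\lambda)\in T$, let $x^\lambda_{ij}$ be the number of copies of $(i,j)$ on the tree path from $r$ to $(t,\lambda)$. This path projects to an $s$-$t$ walk in $G$, so $x^\lambda\in X\cap Z^m$. Its length is $c^1x^\lambda$, and $c^2x^\lambda=\lambda$.

PROPOSITION 2.1. *One of the vectors $x^\lambda$ with $(t,\lambda)\in T$ is optimal for (2.3).*

*Proof.* Take any $x\in X\cap Z^m$, and let $W$ be the set of nodes reachable from $s$ along arcs with $x_{ij}\geqslant1$. Since $x$ vanishes on the arcs leaving $W$, summing (2.1) over $W$ shows that $t\in W$. Hence some elementary $s$-$t$ path has incidence vector $y\leqslant x$.

Put $\lambda=c^2y\leqslant n-1$. The path lifts to a path of length $c^1y$ from $r$ to $(t,\lambda)$ in $H$. Therefore $(t,\lambda)\in T$, and

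$$c^1x^\lambda\leqslant c^1y\leqslant c^1x,\qquad c^2x^\lambda=c^2y\leqslant c^2x.$$

By (2.2), $f(x^\lambda)\leqslant f(x)$. As $x$ was arbitrary, the cheapest of the vectors $x^\lambda$ is optimal. □

## 3. Halving procedure for shortest paths

In this section, the network is any network with $\nu\geqslant2$ nodes, $\mu$ arcs, nonnegative arc lengths $\ell$ and a root $r$. We assume that *the arcs leaving each node are listed in nondecreasing order of length*.

We use the selection theorem of Blum et al. [2]: given $q$ numbers and $k\leqslant q$, the $k$ smallest, with ties broken arbitrarily, can be found deterministically in $O(q)$ operations.

### 3.1. SORTED LISTS OF OPEN NODES

Dijkstra's algorithm [6] starts from the labels $d(r)=0$ and $d(w)=+\infty$ for $w\ne r$. A node is *open* if its label is finite and it has not been scanned. One *step* applies the following procedure to an open node of smallest label. Our only addition is the doubly linked lists $Q(v)$, which are initially empty.

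```
procedure SCAN(v)
begin
  mark v as scanned, and remove it from its list, if any;
  for each arc (v,w), in the listed order, do
    if d(v) + ℓ(v,w) < d(w) then begin
      d(w) := d(v) + ℓ(v,w);  p(w) := v;
      remove w from its list, if any, and append it to Q(v)
    end
end;
```

We recall why the algorithm is correct. Since $\ell\geqslant0$, nodes are scanned in nondecreasing order of label, and the label of a scanned node never changes. When no open node remains, every reachable node $v$ has been scanned, and $d(w)\leqslant d(v)+\ell(v,w)$ holds on each arc leaving it. Equality holds if $v=p(w)$, and $p(w)$ is scanned before $w$. So the arcs $(p(w),w)$ form a shortest path tree.

The scans take $O(\nu+\mu)$ operations in total. What remains is to find an open node of smallest label at each step.

After each scan, *the lists partition the open nodes, and each list is sorted by label*. Indeed, $Q(u)$ is filled in sorted order during the scan of $u$, and a node leaves it as soon as that node is scanned or its label changes. Define the *key* of a scanned node $u$ as the label of the first node of $Q(u)$, or $+\infty$ if $Q(u)$ is empty.

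For a set $U$ of scanned nodes, put $Q(U)=\bigcup_{u\in U}Q(u)$. We call $U$ *$k$-sufficient* if, for every open node $w\notin Q(U)$, at least $k$ nodes of $Q(U)$ have labels at most $d(w)$. Such nodes are called *witnesses* for $w$.

LEMMA 3.1. *Let $U$ be $k$-sufficient, where $k\geqslant1$.*

(a) *If $|U|>k$, then a set $U'$ of $k$ members of $U$ with smallest keys is $k$-sufficient.*

(b) *If the next step scans $v$, then $U\cup\{v\}$ is $(k-1)$-sufficient after that step.*

*Proof.* (a) Let $w\notin Q(U')$ be open. If some member of $U\setminus U'$ has key at most $d(w)$, then so do all $k$ members of $U'$. The first nodes of their lists are then $k$ distinct witnesses. Otherwise, every node of $Q(U\setminus U')$ has label greater than $d(w)$. In that case $w\notin Q(U)$, and its $k$ witnesses in $Q(U)$ all lie in $Q(U')$.

(b) Let $w\notin Q(U\cup\{v\})$ be open after the step. Since $w\notin Q(v)$, the step changed neither its label nor its list. So $w$ had $k$ witnesses in $Q(U)$ before the step. Each of them other than $v$ has either stayed in its list with the same label or moved to $Q(v)$ with a smaller one. □

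### 3.2. DESCRIPTION OF THE PROCEDURE

Below, $k$ is a power of two, and each call works on its own copy of $U$.

```
procedure ADVANCE(U,k)
begin
  if |U| > k then keep in U only k members with smallest keys;
  if k = 1 then begin
    if Q(U) is nonempty then SCAN(the first node of Q(U))
  end
  else begin
    ADVANCE(U, k/2);
    let S be the set of nodes scanned during that call;
    ADVANCE(U ∪ S, k/2)
  end
end;
```

LEMMA 3.2. *Suppose that the arc lengths are nonnegative and the arc lists are sorted. Let $K$ be the least power of two with $K\geqslant\nu$. Then* SCAN$(r)$ *followed by* ADVANCE$(\{r\},K)$ *yields a shortest path tree in $O(\mu+\nu\log\nu)$ operations.*

*Proof.* We show by induction that, if $U$ is $k$-sufficient, then ADVANCE$(U,k)$ performs the next $k$ steps of Dijkstra's algorithm, or all remaining steps if there are fewer. By Lemma 3.1(a), $U$ is still $k$-sufficient after the first line.

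If $k=1$, then $Q(U)$ consists of at most one sorted list. By sufficiency, its first node has the smallest label among the open nodes, and if it is empty then no node is open.

If $k>1$, the induction hypothesis applies to the first recursive call, which therefore scans at most $k/2$ nodes. Applying Lemma 3.1(b) to each of them shows that $U\cup S$ is then $(k/2)$-sufficient. So the hypothesis applies to the second call as well, and the induction is complete.

After SCAN$(r)$, every open node lies in $Q(r)$. Hence $\{r\}$ is $K$-sufficient, and ADVANCE$(\{r\},K)$ completes Dijkstra's algorithm.

A call with parameter $k$ passes at most $3k/2$ nodes to each of its two subcalls. Thus every call with parameter $k$ receives at most $3k$ nodes, and it spends $O(k)$ operations on selection and copying. Apart from the scans, its total cost $\tau(k)$ satisfies

$$\tau(k)\leqslant2\tau(k/2)+O(k),\qquad\tau(1)=O(1).$$

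Hence $\tau(K)=O(\nu\log\nu)$. The scans add $O(\nu+\mu)$ operations. □

## 4. Single-tree algorithm

We now return to problem (2.3).

```
algorithm SINGLE_TREE
begin
  sort the arcs leaving each node of G by c¹;
  construct H, listing the copies of the arcs in the same order;
  compute a shortest path tree T of H from (s,0) as in Lemma 3.2;
  x := 0;  z := +∞;
  traverse T depth first from its root, and
    on descending a copy of (i,j), add 1 to x_ij;
    on returning along a copy of (i,j), subtract 1 from x_ij;
    on first reaching a node (t,λ), evaluate f(x), and
      if f(x) < z then x* := x and z := f(x)
end;
```

THEOREM 4.1. *Suppose that $c^1\geqslant0$, that $c^2$ is binary, that $f$ satisfies (2.2), and that $G$ contains an $s$-$t$ path. Then* SINGLE_TREE *finds an optimal solution $x^*$ of (2.3), using $O(nm+n^2\log n)$ operations and at most $n$ evaluations of $f$.*

*Proof.* When the traversal reaches $(t,\lambda)$, we have $x=x^\lambda$. So $x^*$ is optimal by Proposition 2.1.

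The out-degrees $\delta_i$ of $G$ satisfy $\sum_i\delta_i^2\leqslant nm$, so even insertion sort carries out the first line in $O(nm)$ operations. Constructing $H$ takes $O(nm+n^2)$ operations, and computing $T$ takes $O(nm+n^2\log n)$ by Lemma 3.2. The traversal makes $O(n^2)$ moves. It evaluates $f$ at no more than $n$ nodes, and spends $O(m)$ operations at each of them to copy $x$. □

The traversal is there because tracing the candidate paths one by one can exceed the bound.

EXAMPLE 4.1. Let $G$ be the directed cycle $(1,2,\dots,n,1)$, with $s=1$ and $t=n$. Let $c^1$ be the vector of ones, and let $c^2$ equal 1 on the arc $(n,1)$ only. Then $H$ is a single path, and $(t,\lambda)$ lies $(\lambda+1)n-1$ arcs from the root. Tracing all $n$ candidates separately takes $\Theta(n^3)$ operations, whereas the traversal takes $O(n^2)$.

Kuno states his theorem for a particular algorithm, PARAMETRIC_RHS, and the same lemmas cover it. In our notation, that algorithm first finds shortest paths within level 0. For each $\lambda\geqslant1$, it then finds shortest paths in an auxiliary network with three parts:

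- level $\lambda$ of $H$;
- the arcs entering that level from level $\lambda-1$;
- a new root, joined to each reachable node $(i,\lambda-1)$ by an arc whose length is the distance already found for that node.

A path of $H$ from $r$ to level $\lambda$ enters that level exactly once. By induction on $\lambda$, the algorithm therefore builds a shortest path tree of $H$ level by level, and Proposition 2.1 shows that its cheapest candidate is optimal. Each auxiliary network has $O(n)$ nodes and $O(n+m)$ arcs. Only the arcs of the new root need to be sorted afresh, which takes $O(n\log n)$ operations by merge sort. So Lemma 3.2 handles each level in $O(m+n\log n)$ operations. If the paths are stored by predecessors and evaluated by the traversal above, PARAMETRIC_RHS meets the bounds of Theorem 4.1.

## 5. Concluding remark

We used the binary form of $c^2$ only to bound the number of levels. Suppose instead that $c^2$ is any nonnegative integer vector. Let $L$ be an integer such that $c^2y<L$ for the incidence vector $y$ of every elementary $s$-$t$ path; for instance, take $L=1+\sum_{(i,j)\in A}c^2_{ij}$. With the levels $0,\dots,L-1$, the same proof solves (2.3) in $O((n+L)m+nL\log(nL))$ operations and at most $L$ evaluations of $f$. This gives a pseudopolynomial algorithm without the subdivision of arcs used in [14, Section 5].
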